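# Minimax estimation of the conditional tail index under random censoring and covariate measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a heavy-tailed, randomly right-censored lifetime whose tail index depends on a covariate that is observed once, with an independent additive error. The covariate is bounded, and its density is bounded above and, on the region of interest, below. The lifetime and censoring tails satisfy Hall's condition, with exponents that are Hölder of order $s>0$.

Our main theorem lets the error law be unknown, apart from a zero mean and a bound on its variance. Suppose that the tail index of the censored variable has a single peak with at least quadratic decay, which is interior if $s>1$ and the covariate is multivariate. Then the conditional tail index can be estimated uniformly on the region of interest at the rate $(\log\log n/\log n)^s$, without replicates, instruments or validation data. This rate cannot be improved even if the error is known to be Gaussian. Under an additional condition on the hazard rates, it is also the optimal rate for the relative error of conditional log-quantiles, simultaneously at all levels above the median.

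For a known ordinary smooth error we obtain a polynomial pointwise rate, sharp for Laplace-type errors, which depends on the heaviest tail in the whole covariate space. A univariate example shows that polynomial rates can be lost when only the phase of the error's characteristic function is unknown.

**Keywords:** Random censoring, conditional extreme value index, errors in variables, blind deconvolution, minimax rates, Chebyshev polynomials.

## 1. Introduction

Let $Y$ be a heavy-tailed lifetime and $X$ a covariate in $\mathbb R^p$. Statements about the largest values of $Y$ for a subject with $X=x$ rest on the conditional tail index $\gamma_1(x)$. Often $Y$ is seen only through $Z=\min(Y,C)$ and $\delta=1_{\{Y\le C\}}$, where $C$ is a censoring time. Ndao, Diop and Dupuy [17] estimated $\gamma_1(x)$ and the conditional extreme quantiles in this situation, by joining the moving window of [8] to the censoring correction of [6]. Random covariates, general domains of attraction, bias reduction and tail Kaplan–Meier integrals were treated later in [1, 10, 18, 20].

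All these methods need the exact value of $X$. The covariates that motivate [17], such as biological markers, are seldom known exactly. Here we observe one measurement $W=X+U$. For tails, this is not a small perturbation. Suppose that $Z$ has its heaviest tail at a single point $x^*$ and that $U$ has a positive continuous density. Every window in $W$ then contains subjects with $X$ near $x^*$, and they supply the extremes. The target of the moving-window estimators becomes the constant $\gamma_1(x^*)$, however small the error variance is (Proposition 4.1).

The same concentration can be put to use. Given that $Z$ is large, $W$ is nearly $x^*+U$, so the extremes act as a validation sample. We determine how much can be learned in this way. We assume a bounded covariate with a bounded density that is bounded below on the region of interest, Hall-type tails, and $s$-Hölder tail exponents. The covariate density and the scale functions need no smoothness. There are three results.

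1. Let the error law be unknown, with zero mean and bounded variance. Let the peak at $x^*$ be at least quadratic, and interior if $s>1$ and $p>1$. The minimax rate for $\gamma_1$ is $(\log\log n/\log n)^s$, for all $s>0$ and $p\ge1$, and it is the same when the error is known to be Gaussian. With bounded hazard rates and a lifetime hazard that is smooth in $x$, the result extends to extreme quantiles (Theorem 4.2).
2. For a known ordinary smooth error there is a polynomial rate, sharp for Laplace-type errors. Its exponent is not local in $x$, and heavier censoring can improve it (Theorem 4.3).
3. For $p=1$, there is a class of ordinary smooth errors whose characteristic functions all have the same modulus, over which no estimator beats $(\log n)^{-s}$ (Theorem 4.4).

We know of no earlier rate of convergence for the conditional tail index with a mismeasured covariate, with or without censoring. The closest work is on deconvolution. Regression with a known error law is treated in [4, 7]. Schennach and Hu [19] identify a mean regression without side information, assuming an additive independent regression error, which our model does not have. Gassiat, Le Corff and Lehéricy [9] (see also the erratum) identify a light-tailed signal with two dependent blocks under unknown noise, and replicated measurements are studied in [3]. Identification in our model is close to [9] and is the easy part. The rates in [3, 9] concern the integrated risk for a smooth signal density, and we do not use them.

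The ratio $\log\log n/\log n$, and the passage from low frequencies to moments, go back to Meister [16]. Eliminating the noise by cross-multiplication is standard in blind channel identification [23] and is also used in [9]. The concentration of $X$ given a large response is described by Yang [24]. Other identification arguments based on extremes appear in [2, 15].

Two steps of the main proof are specific to our problem. A single threshold of polynomial size in $n$ localizes $X$ near a quadratic peak only to within $(\log n)^{-1/2}$. We combine many thresholds with signed weights and reach $\log\log n/\log n$. The weights come from fast decreasing polynomials [12], in the way that the Lanczos method accelerates the power method [14]. This suffices for $s\le1$. For $s>1$ we remove the remaining blur by a contraction argument, based on the fact that a blurred family of Pareto tails is no longer Pareto.

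Section 2 describes the model and Section 3 the estimators. The results are stated in Section 4 and discussed in Section 5. All proofs are in the appendix.

## 2. Model and notations

We observe $n$ independent copies $(W_i,Z_i,\delta_i)$ of $(W,Z,\delta)$, where $W=X+U$. The error $U$ is independent of $(X,Y,C)$. Given $X=x$, the positive variables $Y$ and $C$ are independent, with continuous distribution functions $F(\cdot|x)$ and $G(\cdot|x)$. The covariate has a density $f$ on $\mathcal X=[0,1]^p$. The region of interest is a closed cube $\mathcal X_0\subset\mathcal X$ with nonempty interior, possibly $\mathcal X$ itself.

A model $\theta$ consists of $f$, $F$, $G$ and the law of $U$, and $\mathbb P_\theta$ is the resulting law of $(W,Z,\delta)$. We write $\chi$ for the characteristic function of $U$ and $T=\log Z$.

Let $\gamma_1(x)$ and $\gamma_2(x)$ be the tail indices of $F(\cdot|x)$ and $G(\cdot|x)$, and put
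$$a_1=1/\gamma_1,\qquad a_2=1/\gamma_2,\qquad a=a_1+a_2,\qquad p_x=a_1(x)/a(x).$$
The tail index of $Z$ given $X=x$ is $\gamma(x)=1/a(x)$, so that $\gamma_1(x)=\gamma(x)/p_x$. We allow $a_2=0$ and $C=\infty$, which covers uncensored data. The conditional quantile of $Y$ of order $1-\alpha$ is $q(\alpha,x)$.

For a vector, $|\cdot|$ is the maximum norm. For a multi-index $j$, $|j|$ is the sum of its entries. Given $s>0$, let $d$ be the largest integer less than $s$. The class $\mathcal H(s,L)$ consists of the functions on $\mathcal X$ whose derivatives of order at most $d$ are bounded by $L$, and whose derivatives of order $d$ are $(s-d)$-Hölder with constant $L$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the generic constant $M$, depend only on the parameters of the class of models under discussion.

## 3. The proposed estimators

### 3.1. Unknown error distribution

We use a minimum distance estimator [22]. For two laws of $(W,Z,\delta)$, put
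$$D(\mathbb P,\mathbb P')=\sup_{w,z}\ \max_{i\in\{0,1\}}\big|(\mathbb P-\mathbb P')(W\le w,\ Z\le z,\ \delta=i)\big|.$$
The distribution functions in our models are continuous, so any class of models has a countable subset that is dense for $D$. Let $\mathbb P_n$ be the empirical law. Let $\hat\theta$ be the first member of this subset for which $D(\mathbb P_n,\mathbb P_\theta)$ is within $1/n$ of its infimum. The estimators $\hat\gamma_1(x)$ and $\hat q(\alpha,x)$ are the tail index and the quantile of the model $\hat\theta$. No window or threshold has to be chosen.

### 3.2. Known error distribution

Fix $x_0\in\mathcal X_0$, a bandwidth $h$ and a threshold $t$. Let $K_0\ge0$ be infinitely differentiable and compactly supported, with $K_0(0)>0$. Put
$$\varphi_j(x)=h^{-p}K_0\Big(\frac{x-x_0}h\Big)\Big(\frac{x-x_0}h\Big)^j,\qquad \varphi_j^\dagger(w)=\frac1{(2\pi)^p}\int e^{-\mathrm i\xi\cdot w}\,\frac{\hat\varphi_j(\xi)}{\chi(-\xi)}\,d\xi,$$
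where $\hat\varphi(\xi)=\int e^{\mathrm i\xi\cdot x}\varphi(x)\,dx$. As in [4, 7], $\mathbb E\varphi_j^\dagger(x+U)=\varphi_j(x)$. For $|j|,|j'|\le d$, define
$$\hat{\mathbf S}_{jj'}=\frac1n\sum_{i=1}^n\varphi^\dagger_{j+j'}(W_i)(T_i-t)_+,\qquad \hat{\mathbf b}_j=\frac1n\sum_{i=1}^n\varphi_j^\dagger(W_i)\,\delta_i1_{\{T_i>t\}}.$$
Project the entry $j=0$ of $\hat{\mathbf S}^{-1}\hat{\mathbf b}$ onto $[1/L,L]$, and let $\hat\gamma_1^\dagger(x_0)$ be its reciprocal. Set $\hat\gamma_1^\dagger(x_0)=1$ if $\hat{\mathbf S}$ is singular. For $s\le1$, this is a Hill statistic divided by an uncensored proportion, as in [17], with a deconvolution kernel in place of the window.

## 4. Asymptotic results

Fix $s>0$, $\beta>0$ and $L\ge1$. We use the following conditions.

**C1** $f\le L$ on $\mathcal X$, and $f\ge1/L$ on $\mathcal X_0$.

**C2** There are measurable functions $c_1,c_2$ such that, for $u\ge1$ and $x\in\mathcal X$,
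$$\big|u^{a_1(x)}(1-F(u|x))-c_1(x)\big|+\big|u^{a_2(x)}(1-G(u|x))-c_2(x)\big|\le Lu^{-\beta}.$$
Moreover $a_1,c_1,c_2\in[1/L,L]$ and $a_2\in[0,L]$.

**C3** $a_1,a_2\in\mathcal H(s,L)$.

**C4** There is an unknown $x^*\in\mathcal X_0$ with $a(x)\ge a(x^*)+|x-x^*|^2/L$ on $\mathcal X$. If $s>1$ and $p>1$, then $\{x:|x-x^*|\le1/L\}\subset\mathcal X_0$.

**C5** $\mathbb EU=0$ and $\mathbb E|U|^2\le L$.

**C6** $Y,C\ge1$. Given $X=x$, the variables $\log Y$ and $\log C$ have hazard rates $\mu_1(t,x)\in[1/L,L]$ and $\mu_2(t,x)\le L$. For each $t\ge0$, $\mu_1(t,\cdot)\in\mathcal H(s,L)$.

Condition C2 is Hall's condition [11]. Under C5 the error may be discrete or skewed, its coordinates may be dependent, and $\chi$ may vanish. Condition C4 concerns $a_1+a_2$, so the peak may be created by the censoring alone. Condition C6 is needed only for quantiles.

Let $\Theta$ be the class of models satisfying C1–C5, and $\Theta'$ the subclass that also satisfies C6.

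**PROPOSITION 4.1.** *Assume C1–C5.*

*(i) The law of $W$ given $Z>u$ converges weakly to that of $x^*+U$ as $u\to\infty$. The law of $(W,Z,\delta)$ determines the laws of $U$ and of $(X,Z,\delta)$.*

*(ii) Suppose that $U$ has a positive continuous density. For every $w$, the tail index of $Z$ given $W=w$ is $\gamma(x^*)$, and $\mathbb P(\delta=1\mid Z>u,W=w)\to p_{x^*}$.*

Our main result is the following.

**THEOREM 4.2.** *Let $\rho_n=(\log\log n/\log n)^s$, and let $n$ be large.*

*(i) The estimator of Section 3.1, computed over $\Theta$, satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\sup_{x\in\mathcal X_0}|\hat\gamma_1(x)-\gamma_1(x)|\lesssim\rho_n.$$

*(ii) Computed over $\Theta'$, it satisfies*
$$\sup_{\theta\in\Theta'}\mathbb E_\theta\sup_{x\in\mathcal X_0}\ \sup_{0<\alpha\le1/2}\frac{|\log\hat q(\alpha,x)-\log q(\alpha,x)|}{\log(1/\alpha)}\lesssim\rho_n.$$

*(iii) Fix an interior point $x_0$ of $\mathcal X_0$ and $\sigma_U>0$, and let $L$ be large enough. Consider the models in $\Theta'$ with $U\sim\mathcal N(0,\sigma_U^2I_p)$. Over these models, every estimator of $\gamma_1(x_0)$ has maximal mean absolute error $\gtrsim\rho_n$. So has every estimator of $\log q(\alpha_n,x_0)/\log(1/\alpha_n)$, for any $\alpha_n\in(0,1/2]$.*

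Some condition like C4 is necessary. Let $Y$ and $C$ be exactly Pareto with $a_1+a_2$ constant. Let $U=U_1+U_2$, with independent centred terms and $U_1$ bounded. Then $X+U_1$ explains the data as well as $X$ does, with $a_1(X)$ replaced by $\mathbb E[a_1(X)\mid X+U_1]$.

We now turn to a known error, for which C4 and C5 are not needed.

**THEOREM 4.3.** *Let $U$ have a known bounded density, with $|\chi(\xi)|\gtrsim(1+|\xi|)^{-\nu}$. Fix $x_0\in\mathcal X_0$ and $0<\underline a\le\overline a$. Consider the models satisfying C1–C3, $\min_{\mathcal X}a\ge\underline a$ and $a(x_0)\le\overline a$. Define $r$ by*
$$\frac1r=2+\frac{2\nu+p}s+\frac{2\overline a-\underline a}{\beta}.$$

*(i) With $h^s=e^{-\beta t}=n^{-r}$, we have $\mathbb E|\hat\gamma^\dagger_1(x_0)-\gamma_1(x_0)|\lesssim n^{-r}$ uniformly over these models.*

*(ii) Let $\chi(\xi)=(1+\sum_i\xi_i^2)^{-\nu/2}$, with $\nu>p$ an even integer. Let $x_0$ be interior to $\mathcal X_0$, and let $L$ be large enough. Then every estimator of $\gamma_1(x_0)$ has maximal mean absolute error $\gtrsim n^{-r}$.*

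The case $p=1$, $\nu=2$ in (ii) is the Laplace error. In the numerator $2\overline a-\underline a=\overline a+(\overline a-\underline a)$, the first term reflects the scarcity of extremes at $x_0$. The second is the cost of the extremes that the error brings in from elsewhere. Censoring the heaviest-tailed subjects more strongly, away from $x_0$, can raise $\underline a$ and so improve the exponent.

The last theorem shows that the logarithm in Theorem 4.2 is not caused only by supersmooth errors.

**THEOREM 4.4.** *Let $p=1$, $x_0\in\mathcal X_0\subset(0,1)$ and $f_0(u)=2(1+|u|)^{-5}$, and let $L$ be large enough. Consider the models in $\Theta'$ whose error has a density between $f_0/2$ and $2f_0$ and satisfies $|\chi|=|\hat f_0|$. Over these models, every estimator of $\gamma_1(x_0)$ has maximal mean absolute error $\gtrsim(\log n)^{-s}$.*

Here $|\hat f_0(\xi)|\asymp(1+\xi^2)^{-1}$. Each of these errors would therefore give a polynomial rate if it were known. For this class, Theorem 4.2 is optimal up to a power of $\log\log n$.

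## 5. Discussion and perspectives

Measurement error makes the conditional tail index a global quantity. The heaviest tail masks all the others, but it also reveals the error law. Under C1–C5, it reveals enough to match the optimal rate for a known Gaussian error.

Several limitations remain. The estimator of Section 3.1 uses $(s,\beta,L)$, and we have no efficient algorithm for it. We report no simulations. Our upper bounds include uncensored data, but the lower bounds use censoring of unknown law. Condition C4 excludes peaks of exactly equal height, which occur in the simulation design of [17] unless the censoring breaks the tie. We do not know whether an unknown but symmetric ordinary smooth error permits a polynomial rate. Berkson errors, which arise for controlled covariates, need a separate analysis.

## Appendix: proofs of theorems

### A.1. Preliminaries

Put $y=e^{-a}$ and $c=fc_1c_2$. For $t\ge0$, let
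$$g_t(x)=f(x)\,\mathbb P(T>t\mid X=x),\qquad g_t^1(x)=f(x)\,\mathbb P(T>t,\delta=1\mid X=x).$$
By C2, uniformly in $x\in\mathcal X$ and $t,u\ge0$,
$$g_t=cy^t(1+O(e^{-\beta t})),\qquad g_t\asymp fy^t,\tag{A.1}$$
$$g_{t+u}=y^u(1+O(e^{-\beta t}))\,g_t,\qquad g_t^1=(p_x+O(e^{-\beta t}))\,g_t.\tag{A.2}$$
The lower bound on $g_t$ for small $t$ follows by monotonicity. For the last relation, replace $1-G(u)$ by $c_2u^{-a_2}$ in $\int_{e^t}^\infty(1-G)\,dF$, at a cost $O(e^{-(a+\beta)t})$, and integrate by parts.

For a polynomial $Q$, let $\|Q\|_1$ be the sum of the moduli of its coefficients. We use three classical facts about polynomials of degree at most $J\ge1$ (see [5]).

- **(P1)** If $|Q|\le1$ on a fixed cube, then $\|Q\|_1\le M^J$.
- **(P2)** If $|Q|\le1$ on $[0,1]$, then $|Q'|\le2J^2$ there (Markov).
- **(P3)** If $|Q|\le1$ on $[-2,2]$, then $|Q(z)|\le e^{MJ|z-u|}$ for $z\in\mathbb C$ and $u\in[-1,1]$, with $M$ absolute (Bernstein).

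The Chebyshev polynomial of degree $i$ is written $\mathsf T_i$.

**Proof of Proposition 4.1.** By (A.1) and C4, the mass of $g_t$ outside $\{|x-x^*|\le u\}$ is $\lesssim y(x^*)^te^{-tu^2/L}$. By C1 and C3, its total mass is $\gtrsim y(x^*)^tt^{-p/(s\wedge1)}$ for $t\ge1$. Hence $X$ given $T>t$ converges in probability to $x^*$, which gives the limit in (i).

Since $\mathbb EU=0$, this limit determines the law of $U$. For each event $E$ defined by $(Z,\delta)$, the function $\mathbb E[e^{\mathrm i\xi\cdot X}1_E]$ is then determined near $\xi=0$, where $\chi\ne0$. It is entire, so it is determined everywhere.

For (ii), let $f_U$ be the error density. The normalized function $x\mapsto f_U(w-x)g_t(x)$ also concentrates at $x^*$, and (A.2) gives both claims. ∎

### A.2. A stability inequality

The upper bounds in Theorem 4.2 follow from a deterministic statement. Tildes refer to a second model $\tilde\theta$.

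**PROPOSITION A.1.** *There are constants $A$ and $N_0$ with the following property. If $N\ge N_0$ is an integer and $\theta,\tilde\theta\in\Theta$ satisfy*
$$D(\mathbb P_\theta,\mathbb P_{\tilde\theta})\le N^{-AN},\tag{A.3}$$
*then $|\gamma_1-\tilde\gamma_1|\lesssim N^{-s}$ on $\mathcal X_0$. If $\theta,\tilde\theta\in\Theta'$, then also $|\log q-\log\tilde q|\lesssim N^{-s}\log(1/\alpha)$ on $(0,1/2]\times\mathcal X_0$.*

The proof takes five lemmas. Throughout, we assume (A.3) and take $N$ large. By symmetry we may assume that $y_*:=\max y\ge\max\tilde y$. Let $\mathcal G=\{f,\,g_t,\,g_t^1:t\ge0\}$. For $g\in\mathcal G$, the corresponding function for $\tilde\theta$ is $\tilde g$.

**LEMMA 1.** *For every $B\ge3$ there is $A$ such that $|\mathbb EX-\mathbb E\tilde X|\le N^{-3N/2}$ and*
$$\Big|\int Q\,(\tilde g*g'-g*\tilde g')\Big|\le N^{-BN}\|Q\|_1$$
*for all $g,g'\in\mathcal G$ and all polynomials $Q$ of degree at most $N$.*

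*Proof.* Let $\varrho=N^{-AN/(2p+1)}$. Divide $[-1/\varrho,1/\varrho]^p$ into $O(\varrho^{-2p})$ cubes of side at most $\varrho$. Apply (A.3) on each cube and Chebyshev's inequality outside. This gives
$$|\chi\hat g-\tilde\chi\hat{\tilde g}|\lesssim\varrho\qquad(|\xi|\le1,\ g\in\mathcal G).$$
Take $g=f$ and expand at a point $\xi$ of size $\varrho^{1/2}$. By C5, $|\mathbb EX-\mathbb E\tilde X|\lesssim\varrho^{1/2}$.

By C5 again, $|\chi|,|\tilde\chi|\ge1/2$ on a fixed cube $|\xi|\le\xi_0\le1/(2p)$. Cross-multiplication shows that the Fourier transform of $\tilde g*g'-g*\tilde g'$ is $O(\varrho)$ on this cube.

This function is supported in $[0,2]^p$ and has $L^1$ norm at most 2. Hence, on the cube, its transform differs by at most $2/J!$ from its Taylor polynomial of degree $J=\lceil(B+2)N\rceil$. By (P1), every moment of order at most $N$ is $\lesssim N!\,M^J(\varrho+1/J!)$. The choice $A=(2p+1)(B+2)$ proves both claims. ∎

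The next lemma shows that the two models differ by a blur of width $\eta/N$.

**LEMMA 2.** *For every $\eta\in(0,1)$ there is $A$ for which the following holds. There are real numbers $b_j$, with $b_0=1$, $|b_j|\le(\eta/N)^{|j|}$, and $|b_j|\le N^{-N}$ for $|j|=1$, such that $R=\sum_jb_j\partial^j$ satisfies*
$$\Big|\int Q\,\tilde g-\int(RQ)\,g\Big|\le N^{-N}\sup_{\mathcal X}|Q|\tag{A.4}$$
*for all $g\in\mathcal G$ and all polynomials $Q$ of degree at most $N$.*

*Proof. Step 1: a polynomial that isolates the peak.* Let $\sigma=\eta/(M_pN)$, where $M_p$ depends only on $p$ and is chosen in Step 3. Put $\kappa=1/(2L)$ and $m_0=1+4p/(s\wedge1)$. By C4,
$$y(x)/y_*\le1-\kappa|x-x^*|^2,\qquad\tilde y(x)/y_*\le1-\kappa|x-\tilde x^*|^2.$$
For $\ell\in(0,1]$ and an integer $i\ge1$, define
$$P_{\ell,i}(u)=\mathsf T_i\Big(\frac u{1-\kappa\ell^2}\Big)^2\Big/\ \mathsf T_i\Big(\frac1{1-\kappa\ell^2}\Big)^2.$$
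This polynomial maps $[0,1]$ into $[0,1]$ and equals 1 at $u=1$. Since $\mathsf T_i(1+v)\ge\frac12(1+\sqrt{2v})^i$, it is at most $4e^{-\sqrt{2\kappa}\,i\ell}$ on $[0,1-\kappa\ell^2]$.

Let $P$ be the product of the $P_{\ell,i(\ell)}$ over $\ell\in\{\sigma,2\sigma,4\sigma,\dots\}\cap(0,1]$, where
$$i(\ell)=\big\lceil(2\kappa)^{-1/2}(2p/\sigma+m_0\ell^{-1}\log N)\big\rceil.$$
Its degree $J$ is $O_\eta(N\log N)$. Using the factor with $\ell\le|x-x^*|<2\ell$, we get
$$P(y(x)/y_*)\le4N^{-m_0}e^{-p|x-x^*|/\sigma}\qquad\text{for }|x-x^*|\ge\sigma.\tag{A.5}$$
The same bound holds with $\tilde y$ and $\tilde x^*$.

*Step 2: a combination of thresholds.* Write $P(u)=\sum_iP_iu^i$, so that $\sum_i|P_i|\le M^J$. For an integer $t_1$, put
$$v=c\,(y/y_*)^{t_1}P(y/y_*),\qquad\tilde v=\tilde c\,(\tilde y/y_*)^{t_1}P(\tilde y/y_*).$$
By (A.1), $v$ differs from $\sum_iP_iy_*^{-t_1-i}g_{t_1+i}$ by $O(M^Je^{-\beta t_1})$. Since $\tilde y\le y_*$, the same holds for $\tilde v$ with the same coefficients. Choose $t_1=O_\eta(N\log N)$ so that these errors are at most $N^{-3N}$.

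The moduli of the coefficients sum to $N^{O_\eta(N)}$. Lemma 1 with $B$ large therefore gives
$$\Big|\int Q\,(\tilde g*v-g*\tilde v)\Big|\le N^{-2N}\|Q\|_1.$$
With $g=f$ and $Q=1$, this reads $|\int v-\int\tilde v|\le N^{-2N}$.

The polynomial $u^{t_1}P(u)$ has degree at most $N^2$. By (P2) it is at least $1/2$ on $[1-N^{-4}/4,1]$. Then C1 and C3 give $\int v\gtrsim N^{1-m_0}$.

Let $S$ and $\tilde S$ have densities proportional to $v$ and $\tilde v$. We have shown that
$$\Big|\int\mathbb EQ(x+S)\,\tilde g(x)\,dx-\int\mathbb EQ(x+\tilde S)\,g(x)\,dx\Big|\le N^{-3N/2}\|Q\|_1.\tag{A.6}$$
By (A.5), both $\mathbb Ee^{p|S-x^*|/\sigma}$ and $\mathbb Ee^{p|\tilde S-\tilde x^*|/\sigma}$ are at most $e^p+O(1/N)$.

*Step 3: inversion.* Take $g=f$ and a coordinate function $Q$ in (A.6). With Lemma 1, this gives $|\mathbb ES-\mathbb E\tilde S|\le2N^{-3N/2}$. Hence $|x^*-\tilde x^*|/\sigma$ is bounded by a constant that depends only on $p$.

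The functions
$$\Psi(z)=\mathbb Ee^{z\cdot(S-x^*)},\qquad\tilde\Psi(z)=\mathbb Ee^{z\cdot(\tilde S-x^*)}$$
are thus bounded by such a constant on the complex polydisc $|z|\le1/\sigma$. They equal 1 at the origin. By Schwarz's lemma, we can choose $M_p$ so that both are within $1/3$ of 1 on $|z|\le1/(M_p\sigma)=N/\eta$.

Write $\tilde\Psi/\Psi=\sum_jb_jz^j$. By Cauchy's inequalities, the coefficients of index $j$ of this function and of $1/\Psi$ are at most $(\eta/N)^{|j|}$ in modulus. The $b_j$ with $|j|=1$ are the coordinates of $\mathbb E\tilde S-\mathbb ES$.

Given $Q$, put $Q_0(x)=[(1/\Psi)(\partial)Q](x-x^*)$. Then $\mathbb EQ_0(x+S)=Q(x)$ and $\mathbb EQ_0(x+\tilde S)=RQ(x)$. Since $\|\partial^jQ\|_1\le N^{|j|}\|Q\|_1$, (P1) gives $\|Q_0\|_1\le M^N\sup_{\mathcal X}|Q|$. Apply (A.6) to $Q_0$. ∎

**LEMMA 3.** *There is an absolute constant $M_0\ge1$ with the following property. For $x_0\in\mathcal X$, $m\ge1$ and odd $l$, there is a polynomial $K\ge0$ of degree at most $2pml$, with $K(x_0)=1$ and*
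$$|\partial^jK(x)|\le(M_0ml)^{|j|}\min\Big\{1,\frac2{l|x-x_0|}\Big\}^{2m}\qquad(x\in\mathcal X,\ j\in\mathbb N^p).$$
*In particular, $K\ge1/2$ at the points of $\mathcal X$ within $1/(2pM_0ml)$ of $x_0$.*

*Proof.* The polynomial $\varkappa(z)=2\mathsf T_l(z/2)/(lz)$ satisfies $|\varkappa(0)|=1$. On $[-2,2]$ it satisfies $|\varkappa(z)|\le1$ and $|z\varkappa(z)|\le2/l$. Apply (P3) to both polynomials and use $|u|\le|z|+|z-u|$. This gives
$$|\varkappa(z)|\le\min\{1,2/(l|u|)\}\,e^{Ml|z-u|}\qquad(z\in\mathbb C,\ |u|\le1).$$
Take $K(x)=\prod_i\varkappa(x_i-x_{0,i})^{2m}$, and apply Cauchy's inequality on the polydisc centred at $x$ with radii $j_i/(ml)$. ∎

From now on,
$$\lambda=8M_0N,\qquad\epsilon=\sup_{j\ne0}|b_j|\lambda^{|j|},\qquad t_0=(s/\beta)\log N.$$
We take $8M_0\eta\le1$, so that $\epsilon\le8M_0\eta$. The constants below do not depend on $\eta$, although $A$ and $N_0$ do. The value of $\eta$ is fixed at the end of Lemma 5.

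**LEMMA 4.** *Let $0\le t\le t_0$. Let $g^\circ$ be a linear combination of members of $\mathcal G$, with coefficients whose moduli sum to at most $2N^s$. Let $\tilde g^\circ$ be the corresponding combination for $\tilde\theta$. Suppose that*
$$g^\circ=(\phi+O(N^{-s}))\,g_t,\qquad\tilde g^\circ=(\tilde\phi+O(N^{-s}))\,\tilde g_t,$$
*with $\phi,\tilde\phi\in\mathcal H(s,M)$. If $\eta$ is small enough, then $|\phi-\tilde\phi|\lesssim N^{-s}+\epsilon/N$ on $\mathcal X_0$.*

*Proof.* Fix $x_0\in\mathcal X_0$ and put $\varpi(x)=1+N|x-x_0|$. For a constant $m_1$,
$$g_t(x)\lesssim y(x_0)^te^{Mt|x-x_0|^{s\wedge1}}\lesssim y(x_0)^t\varpi(x)^{m_1}.$$
Indeed, the exponential is bounded when $|x-x_0|\le N^{-1/2}$, and is at most a fixed power of $N$ elsewhere. Also $g_t\gtrsim y(x_0)^t$ on $\mathcal X_0\cap\{|x-x_0|\le1/N\}$. The same bounds hold with tildes. Put $\omega=N^{-p}y(x_0)^t$ and $\tilde\omega=N^{-p}\tilde y(x_0)^t$. Both are at least $N^{-M}$.

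Take $K$ from Lemma 3, with a fixed $m$ such that $2m>m_1+d+s+p$, and with $l$ the largest odd integer not exceeding $N/(4pm)$. Let $\pi$ and $\tilde\pi$ be the Taylor polynomials of degree $d$ of $\phi$ and $\tilde\phi$ at $x_0$.

For a polynomial $P$ of degree at most $d$, let $|P|$ be the largest modulus of its coefficients in the variable $N(x-x_0)$. Put $Q=KP$. By Leibniz's formula,
$$|\partial^jQ|\lesssim|P|(2M_0N)^{|j|}\varpi^{d-2m},\qquad|\partial^j(\pi Q)-\pi\partial^jQ|\lesssim N^{-1}|P|(4M_0N)^{|j|}\varpi^{d-2m}.$$
Summing against $|b_j|\le\epsilon\lambda^{-|j|}$ gives
$$|RQ-Q|\lesssim\epsilon|P|\varpi^{d-2m},\qquad|R(\pi Q)-\pi RQ|\lesssim\epsilon N^{-1}|P|\varpi^{d-2m}.\tag{A.7}$$

First take $P=1$. By (A.4) and (A.7), for $\eta$ small,
$$\tilde\omega\gtrsim\int K\tilde g_t\ge\int Kg_t-O(\epsilon\omega)-N^{-N}\gtrsim\omega.$$

Now take $P=\tilde\pi-\pi$. By (A.4),
$$\int Q(\tilde g^\circ-\pi\tilde g_t)=\int(RQ)(g^\circ-\pi g_t)+\int\big(\pi RQ-R(\pi Q)\big)g_t+O(N^{s-N}|P|).$$
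We have $g^\circ-\pi g_t=O(N^{-s}\varpi^s)g_t$. By (A.7), the right side is therefore $O((N^{-s}+\epsilon/N)|P|\omega)$. The left side equals $\int KP^2\tilde g_t+O(N^{-s}|P|\tilde\omega)$.

The set $\mathcal X_0$ contains a cube with vertex $x_0$ and side of order $1/N$ on which $K\ge1/2$. By equivalence of norms on polynomials of degree at most $d$, $\int KP^2\tilde g_t\gtrsim|P|^2\tilde\omega$. Hence $|P|\lesssim N^{-s}+\epsilon/N$. Finally, $P(x_0)=\tilde\phi(x_0)-\phi(x_0)$. ∎

By (A.2), Lemma 4 applies with $t=t_0$, $g^\circ=g_{t_0+1}$ and $\phi=y$. Thus
$$\sup_{\mathcal X_0}|y-\tilde y|\lesssim N^{-s}+\epsilon/N.\tag{A.8}$$
The next lemma bounds $\epsilon$ in terms of the square of $N$ times this difference, which closes the argument.

**LEMMA 5.** *If $\eta$ is small enough, then $\epsilon\lesssim N^{1-s}$.*

*Proof.* The claim is trivial for $s\le1$, so let $s>1$.

*Step 1: available directions.* Call $x_0\in\mathcal X_0$ admissible if its distance to the boundary of $\mathcal X_0$ exceeds a small fixed constant. Let $\Gamma$ be the set of gradients $\nabla y(x_0)$ at admissible points.

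If $p=1$, then C4, the mean value theorem and the Hölder continuity of $y'$ give an element of $\Gamma$ of modulus $\gtrsim1$. If $p>1$, maximize $y(x)-w\cdot x$ over $|x-x^*|\le1/(2L)$. By C4 the maximum is interior for all small $w$, so $\Gamma$ contains a fixed cube. In both cases, a homogeneous polynomial $\Pi$ of degree $k\ge1$ satisfies
$$\|\Pi\|_1\le M^k\sup_\Gamma|\Pi|.\tag{A.9}$$
We apply this to $\Pi_k(w)=\lambda^k\sum_{|j|=k}b_jw^j$, for $2\le k\le\log N$.

*Step 2: a test function.* Fix an admissible $x_0$ and put $w=\nabla y(x_0)$. Let $\pi$ be the Taylor polynomial of degree $d$ of $y$ at $x_0$. Set
$$\tau=\frac{s-1}{2s},\qquad\zeta=N^{-(s-1)/2},\qquad t=(\log N)^3.$$
Take $K$ from Lemma 3, with $m=\lceil(\log N)^4\rceil$ and $l$ odd and within 2 of $N^{1-\tau}$. Let $h=4/l$ and $I=\{|x-x_0|\le h\}\subset\mathcal X_0$. Then $Nh^s\lesssim\zeta$ and $\zeta+h\lesssim N^{-\tau}$.

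By (A.1) and (A.8), $g_t\asymp\tilde g_t\asymp y(x_0)^t$ on $I$. Put $\omega=\int_IKg_t$. By Lemma 3,
$$\omega\ge e^{-M(\log N)^3},\qquad\int_I(g_t+\tilde g_t)\lesssim m^p\omega,\qquad\int_IK\tilde g_t\lesssim\omega.$$

Define
$$\Phi(x,u)=K(x)\frac{\lambda^k(\pi(x)-u)^k}{k!}=\sum_{i=0}^k\Phi_i(x)u^i.$$
Each $\Phi_i$ has degree at most $N$. By Lemma 3 and Leibniz's formula, $\sum_i(|\Phi_i|+|R\Phi_i|)\le e^{M(\log N)^2}$ on $\mathcal X$. Outside $I$, this bound holds with an extra factor $4^{-m}$.

Apply (A.4) with $Q=\Phi_i$ and $g=g_{t+i}$, and sum over $i$. Discard the integrals outside $I$, and use (A.2) inside $I$. The total error is at most a constant times
$$e^{M(\log N)^2}\big(N^{-N}+4^{-m}+e^{-\beta t}m^p\omega\big)=o(N^{-s}\omega).$$
With $R$ acting on the first argument of $\Phi$, we obtain
$$\int_I\Phi(x,\tilde y(x))\,\tilde g_t(x)\,dx=\int_I(R\Phi)(x,y(x))\,g_t(x)\,dx+o(N^{-s}\omega).\tag{A.10}$$
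By (A.8), $\lambda|\pi-\tilde y|\lesssim\epsilon+\zeta$ on $I$. The left side of (A.10) is therefore at most $(M(\epsilon+\zeta))^k\omega$ in modulus.

*Step 3: the right side.* Fix $x\in I$, and regard polynomials in $x'$ as polynomials in $v=\lambda(x'-x)$. For $Q=\sum_jQ_jv^j$, put
$$\|Q\|_*=\sum_jj!\,|Q_j|,\qquad\|Q\|_{**}=\sum_j2^{|j|}j!\,|Q_j|.$$
Then $|RQ(x)-Q(x)|\le\epsilon\|Q\|_*$ and $\|QQ'\|_*\le\|Q\|_{**}\|Q'\|_{**}$.

Write $\lambda(\pi(x')-y(x))=w\cdot v+\mathcal E(v)$. The polynomial $\mathcal E$ has degree at most $d$. Its constant term is $O(\zeta)$, its linear coefficients are $O(h)$, and its other coefficients are $O(1/N)$. Hence $\|\mathcal E\|_1\lesssim N^{-\tau}$.

Put $V=(w\cdot v+\mathcal E)^k/k!$ and $V_0=(w\cdot v)^k/k!$. Then $\|V_0\|_{**}\le M^k$ and $RV_0(x)=\Pi_k(w)$.

In the expansion of $V$, a monomial $v^j$ with $i$ factors from $\mathcal E$ has degree at most $\min(k+di,dk)$. So $j!\le k!\,(dk)^{di}$. Writing $\|w\|_1=\sum_i|w_i|$, we get
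$$\|V-V_0\|_{**}\le2^{dk}\Big[\big(\|w\|_1+(dk)^d\|\mathcal E\|_1\big)^k-\|w\|_1^k\Big]\le M^kN^{-\tau}.$$
By Lemma 3, $\|K-K(x)\|_{**}\lesssim mN^{-\tau}$.

Now $\Phi(\cdot,y(x))=KV=K(x)V_0+Q_1$, where
$$Q_1=K(x)(V-V_0)+(K-K(x))V.$$
We have $\|Q_1\|_*\le M^kmN^{-\tau}$ and $|Q_1(x)|\le K(x)(M\zeta)^k$. Therefore
$$\big|(R\Phi)(x,y(x))-K(x)\Pi_k(w)\big|\le K(x)(M\zeta)^k+M^k\epsilon\,mN^{-\tau}.$$
Insert this in (A.10) and divide by $\omega$. Use $m^{p+1}\le N^{\tau/2}$ and (A.9). For a constant $M_1>1$ that depends on neither $k$ nor $\eta$,
$$\max_{|j|=k}|b_j|\lambda^k\le\big(M_1(\epsilon+\zeta)\big)^k+M_1^k\big(\epsilon N^{-\tau/2}+N^{-s}\big),\qquad2\le k\le\log N.\tag{A.11}$$

*Step 4: contraction.* Choose $\kappa_1\in(0,1]$ with $\kappa_1\log M_1\le\tau/4$. Then choose $\eta$ small enough for Lemma 4, and such that
$$8M_0\eta\le\min\{e^{-s/\kappa_1},\ 1/(8M_1^2)\}.$$
For $|j|=1$ and for $|j|>\kappa_1\log N$, Lemma 2 gives $|b_j|\lambda^{|j|}\le N^{-s}$. For the remaining orders we use (A.11), in which $M_1(\epsilon+\zeta)\le1$ and $M_1^k\le N^{\tau/4}$. Thus
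$$\epsilon\le2M_1^2(\epsilon^2+\zeta^2)+\epsilon N^{-\tau/4}+N^{1-s}\le\frac\epsilon2+(2M_1^2+1)N^{1-s}.$$
This proves the lemma. ∎

**Proof of Proposition A.1.** By Lemma 5, the bound in Lemma 4 is $O(N^{-s})$. Apply it with $t=t_0$, first to $g^\circ=g_{t_0+1}$ and then to $g^\circ=g^1_{t_0}$. This gives $|a-\tilde a|+|p_x-\tilde p_x|\lesssim N^{-s}$ on $\mathcal X_0$. The first claim follows from $a_1=p_xa$.

Now assume C6. Put $\Lambda(t,x)=\int_0^t\mu_1(u,x)\,du$ and $h=N^{-s}$. For $t\le t_0$,
$$\frac{g_t^1-g^1_{t+h}}h=\frac1h\int_t^{t+h}\mu_1(u,\cdot)\,g_u\,du=\Big(\frac{\Lambda(t+h,\cdot)-\Lambda(t,\cdot)}h+O(h)\Big)g_t.$$
The difference quotient on the right belongs to $\mathcal H(s,L)$. Apply Lemma 4 at $t=0,h,2h,\dots$ and sum. On $\mathcal X_0$, we obtain
$$|\Lambda(t,x)-\tilde\Lambda(t,x)|\lesssim(1+t)N^{-s}\tag{A.12}$$
for $t\le t_0$. For $t>t_0$, C2 gives $\Lambda(t,x)-\Lambda(t_0,x)=a_1(x)(t-t_0)+O(N^{-s})$. Hence (A.12) holds for all $t\ge0$.

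Finally, $\Lambda(\log q(\alpha,x),x)=\log(1/\alpha)$, and both $\Lambda$ and $\tilde\Lambda$ have slopes in $[1/L,L]$. Inverting (A.12) gives the second claim. ∎

### A.3. Proofs of the main results

The lower bounds use the two-point method [21, Theorem 2.2]. Suppose that the laws of one observation under two models have total variation distance $o(1/n)$, or chi-square divergence $O(1/n)$. Then every estimator of a real parameter has, under one of the two models, a mean absolute error at least a constant times the difference between the two parameter values.

**Proof of Theorem 4.2.** *Parts (i) and (ii).* By construction, $D(\mathbb P_{\hat\theta},\mathbb P_\theta)\le2D(\mathbb P_n,\mathbb P_\theta)+1/n$. Kiefer's inequality [13] gives $\mathbb ED(\mathbb P_n,\mathbb P_\theta)\lesssim n^{-1/2}$, uniformly over all laws. So $D(\mathbb P_{\hat\theta},\mathbb P_\theta)\le n^{-1/4}$ outside an event of probability $O(n^{-1/4})$. Apply Proposition A.1 with $N=\lfloor\log n/(4A\log\log n)\rfloor$. On the exceptional event both losses are at most $L$.

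*Part (iii).* Let $f=1$. Choose a smooth $a\ge2$ that satisfies C4 with some interior $x^*\ne x_0$, and that is constant on a cube $\{|x-x_0|\le r_0\}\subset\mathcal X_0$. Let $\varphi$ be smooth and supported in $\{|x|\le1/3\}$, with $0\le\varphi\le1=\varphi(0)$. With $\mathbf e_1$ the first basis vector, put
$$\psi(x)=N^{-s}\binom{2N}N^{-1}\sum_{|i|\le N}(-1)^i\binom{2N}{N+i}\,\varphi\Big(\frac{2N(x-x_0)}{r_0}-i\mathbf e_1\Big).$$
The bumps are disjoint and lie in the cube. So $\psi\in\mathcal H(s,M)$ and $\psi(x_0)=N^{-s}$. Since $\psi$ is a finite difference of order $2N$ in $x_1$, its moments in $x_1$ of order less than $2N$ vanish.

Let $Y$ and $C$ be exactly Pareto on $[1,\infty)$, with $a_1=1\pm\psi$ and $a_2=a-a_1$. Both models belong to $\Theta'$ for $L$ large. Their densities of $(X,T,\delta)$ differ by $\pm2\psi(x)e^{-a(x_0)t}$.

Let $f_U$ be the Gaussian error density. By Taylor's formula in $x_1$, the total variation distance between the observed laws is at most a constant times
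$$\|\psi*f_U\|_{L^1}\le\frac{\|\partial_1^{2N}f_U\|_{L^1}}{(2N)!}\le\frac{\sigma_U^{-2N}}{\sqrt{(2N)!}}.$$
The last step uses the $L^2$ norm of the Hermite polynomials. The bound is $o(1/n)$ for $N=\lceil2\log n/\log\log n\rceil$. The two values of $\gamma_1(x_0)$ differ by a quantity of order $N^{-s}\asymp\rho_n$. In both models, $\log q(\alpha,x_0)/\log(1/\alpha)=\gamma_1(x_0)$ for every $\alpha$. ∎

**Proof of Theorem 4.3.** *Part (i).* Put $g_t^+=\int_t^\infty g_u\,du$. By (A.1) and (A.2), $g_t^+\asymp fy^t$ and $g_t^1=(a_1+O(h^s))g_t^+$. Moreover $y^t\asymp e^{-ta(x_0)}$ within distance $O(h)$ of $x_0$.

The matrix $\mathbf S=\mathbb E\hat{\mathbf S}$ has entries $\int\varphi_{j+j'}g_t^+$. By C1, its smallest eigenvalue is $\gtrsim e^{-ta(x_0)}$. Let $\mathbf u$ be the coefficient vector of the Taylor polynomial of $a_1$ at $x_0$, in the variable $(x-x_0)/h$. Then $|\mathbb E\hat{\mathbf b}-\mathbf S\mathbf u|\lesssim h^se^{-ta(x_0)}$.

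By Plancherel's theorem, $\int(\varphi_j^\dagger)^2\lesssim h^{-2\nu-p}$. The error density is bounded, and $\mathbb E[(1+(T-t)^2)1_{\{T>t\}}]\lesssim e^{-\underline at}$. Hence every entry of $e^{ta(x_0)}\hat{\mathbf S}$ and of $e^{ta(x_0)}\hat{\mathbf b}$ has variance
$$\lesssim n^{-1}h^{-2\nu-p}e^{(2\overline a-\underline a)t}=h^{2s}.$$
Outside an event of probability $O(h^{2s})$, the smallest eigenvalue of $\hat{\mathbf S}$ is therefore $\gtrsim e^{-ta(x_0)}$. In that case $|\hat{\mathbf S}^{-1}\hat{\mathbf b}-\mathbf u|\lesssim e^{ta(x_0)}|\hat{\mathbf b}-\hat{\mathbf S}\mathbf u|$, and the right side has expectation $O(h^s)$. The loss is bounded, so (i) follows.

*Part (ii).* As in [11], we perturb only above a threshold. Let $f=1$. Let $a\ge\underline a$ be smooth, equal to $\overline a$ near $x_0$ and to $\underline a$ on some cube. Let $h^s=e^{-\beta t_1}=n^{-r}$. With $\Delta$ the Laplacian, take a smooth compactly supported $\varphi$ such that $\Delta^{\nu/2}\varphi(0)\ne0$, and put
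$$\psi=h^{s+\nu}(1-\Delta)^{\nu/2}\big[\varphi((\cdot-x_0)/h)\big].$$
Then $\psi\in\mathcal H(s,M)$, $|\psi|\lesssim h^s$ and $|\psi(x_0)|\asymp h^s$. The error density $f_U$ is positive and continuous, and $\psi*f_U=h^{s+\nu}\varphi((\cdot-x_0)/h)$.

In the first model, $\log Y$ and $\log C$ both have hazard $a/2$ on $t\ge0$. In the second, their hazards are $a/2+\psi1_{\{t>t_1\}}$ and $a/2-\psi1_{\{t>t_1\}}$. There,
$$1-F(e^t|x)=e^{\psi t_1}\,e^{-(a/2+\psi)t}\,e^{-\psi(t_1-t)_+},\qquad|\psi|(t_1-t)_+\lesssim e^{-\beta t},$$
and similarly for $G$. So C2 holds with $a_1=a/2+\psi$ and $a_2=a/2-\psi$.

The two densities of $(W,T,\delta)$ differ by $\pm h^{s+\nu}\varphi((w-x_0)/h)e^{-\overline at}1_{\{t>t_1\}}$. The first density is $\gtrsim e^{-\underline at}$ for $w\in\mathcal X$. The chi-square divergence is therefore
$$\lesssim h^{2s+2\nu+p}e^{-(2\overline a-\underline a)t_1}=1/n,$$
while the two values of $\gamma_1(x_0)$ differ by a quantity of order $n^{-r}$. ∎

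**Proof of Theorem 4.4.** The identity $(1+|u|)^{-5}=\frac1{24}\int_0^\infty b^4e^{-b(1+|u|)}\,db$ gives $\hat f_0(\xi)\asymp(1+\xi^2)^{-1}$.

*The two errors.* Let $\vartheta$ be odd, smooth and compactly supported, equal to 0 on $[-1/4,1/4]$ and to $\pi$ on $[3/4,5/4]$. Define $f_1$ by $\hat f_1(\xi)=\hat f_0(\xi)e^{\mathrm i\vartheta(\xi/N)}$. Then
$$f_1(u)-f_0(u)=\int\big(f_0(u-v/N)-f_0(u)\big)\,\phi(v)\,dv,$$
where $\phi$ is the real Schwartz function with transform $e^{\mathrm i\vartheta}-1$, which has integral zero. Since $|f_0(u-v)-f_0(u)|\le5|v|(1+|v|)^5f_0(u)$, we get $|f_1-f_0|\lesssim f_0/N$. The two transforms agree near the origin. So $f_1$ is an admissible error density for $N$ large.

*The two models.* Let $J=\lceil3\log n\rceil$. Choose $r_0>0$ so that the $2r_0$-neighbourhood of $\mathcal X_0$ lies in $(0,1)$. Let $f$ be the uniform density on the $r_0$-neighbourhood, convolved with $J$ uniform densities on $[-r_0/J,r_0/J]$ (an Ehrenpreis cut-off). Then C1 holds, and $|f^{(j)}|\lesssim(J/r_0)^j$ for $j\le J$.

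Put $a(x)=2+(x-x_0)^2$ and $u_t=fe^{-ta}$. Cauchy's inequality on discs of radius 1 gives $|\partial^je^{-ta}|\le j!\,e^{-t}$. Hence the Fourier transforms of $u_t$ and $(a-1)u_t$ are $\lesssim e^{-t}(M_2J/|\xi|)^J$ for a constant $M_2$. Take $N=4eM_2J$. The moduli of both transforms then have integral $\lesssim Ne^{-J-t}$ over $|\xi|\ge N/4$.

Let $\psi(x)=N^{-s}\cos(N(x-x_0))$. Take exact Pareto laws with $a_2=a-a_1$. The first model has $a_1=1+\psi$ and error density $f_0$. The second has $a_1=1-\psi$ and error density $f_1$. Both belong to the class for $L$ large.

*Their distance.* For $\delta=1$, the difference between the densities of $(W,T,\delta)$ has Fourier transform in $w$ equal to
$$\hat f_0(\xi)\Big[\big(1-e^{\mathrm i\vartheta(\xi/N)}\big)\hat u_t(\xi)+\big(1+e^{\mathrm i\vartheta(\xi/N)}\big)\widehat{\psi u_t}(\xi)\Big].$$
For $\delta=0$, replace $u_t$ by $(a-1)u_t$ in the first term and change the sign of the second.

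The first term vanishes for $|\xi|\le N/4$. The second involves $\hat u_t(\xi\pm N)$ and vanishes for $\big||\xi|-N\big|\le N/4$. So the densities differ by $O(Ne^{-J-t})$, uniformly in $w$. Splitting the integral at $|w|=n$, the total variation distance is $\lesssim nNe^{-J}+n^{-2}=o(1/n)$. The two values of $\gamma_1(x_0)$ differ by a quantity of order $N^{-s}\asymp(\log n)^{-s}$. ∎
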